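# Near-optimal compressed sensing via self-tuned Laplace mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close maximum a posteriori (MAP) decoding with a Laplace mixture prior can come to the best possible reconstruction from Gaussian measurements. We introduce a decoder that uses one fixed mixture and learns only its scale. Suppose that the signal is drawn from any i.i.d. prior that is unimodal at zero. With overwhelming probability, the error of our decoder is at most a constant times the noise level plus the error of any other decoder, the Bayes estimator included, that receives a slightly smaller fraction of the measurements. The constant depends only on this fraction. It does not depend on the prior, the dimension, or the undersampling ratio. The result follows from matching upper and lower bounds, given by an explicit function of the individual signal. We then show that MAP decoding with the *true* prior does not have this property. For the two-component Laplace mixture, we find its exact phase transition under strong undersampling. It needs up to 3/2 times as many measurements as the decoder that does not know the prior.

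**Keywords:** Compressed sensing, Laplace mixture models, MAP estimation, Instance optimality, Compressible priors, Reweighted $\ell_1$ minimization

## 1 Introduction

This paper concerns the recovery of a vector $x\in\mathbb R^n$ from $m<n$ random linear measurements. The standard decoder, $\ell_1$ minimization, is the MAP estimator for an i.i.d. Laplace prior. Gribonval, Cevher, and Davies [1] showed that this interpretation does not explain its success. Laplace vectors are not compressible, and on them $\ell_1$ minimization can lose to least squares. They suggested that MAP decoding should work well for priors that combine a cusp at zero with heavy tails.

Ravazzi and Magli [2] built a method on such a prior. They model the coefficients by a two-component Laplace mixture (2-LMM), and they estimate the signal jointly with the scales of the mixture. They analyze the convergence of the resulting iteration, give an error bound that is verified a posteriori, and observe a better sparsity-undersampling trade-off in experiments.

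The question behind this line of work is left open. How good is the estimator that such schemes try to compute, compared with the best decoder for the true distribution of the signal? We give three answers.

1. **A Laplace mixture MAP decoder can be near-optimal for all unimodal priors at once.** Our decoder knows neither the prior, nor the sparsity, nor the noise level. Up to a constant factor, it matches every decoder that has $(1-3\epsilon)m$ measurements, for any fixed $\epsilon>0$ (Theorem 3). The statement is non-asymptotic and assumes no moments.
2. **The optimal error has a formula.** It is determined by a one-dimensional minimization involving the magnitudes of the entries of $x$ (Theorems 1 and 2).
3. **The true prior is the wrong one for MAP decoding.** For 2-LMM signals, the matched MAP decoder needs up to 50% more measurements than ours. Between the two thresholds, its error is larger by a power of $n/m$ (Theorem 4).

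These results concern global minimizers. We do not claim that the minimizers can be found in polynomial time, and our constants are not optimized.

### 1.1 Outline

Section 2 sets up the problem. Section 3 discusses the choice of the prior, and Section 4 defines the decoder. Section 5 states the main results and relates them to the literature. Section 6 treats the matched prior and other sensing matrices, and Section 7 concludes. The proofs are in Appendices 1–5.

### 1.2 Notation

We write $\|x\|$ for the Euclidean norm and $r(x)$ for the nonincreasing rearrangement of $(|x_i|)$. The vector $x_S$ is obtained from $x$ by setting the entries outside $S$ to zero. The best $s$-term approximation error is $\varrho_s(x)=\min_{\|z\|_0\le s}\|x-z\|$.

A vector or matrix is *standard Gaussian* if its entries are i.i.d. $\mathsf N(0,1)$. Such a vector $g$ of dimension at most $m$ satisfies
$$\mathbb P(\|g\|^2>5m)\le \mathrm e^{-m}.\tag{1}$$

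Throughout, $\epsilon\in(0,1/4]$ is fixed, $m\le(1-\epsilon)n$, and
$$\ell=\log\frac{\mathrm en}{m},\qquad \gamma=\frac1{1-\epsilon},\qquad \mu=(1-2\epsilon)m,\qquad k=\lceil\mu\rceil,\qquad h(u)=\ell+\log(1+|u|).$$
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\epsilon$ and may change from line to line.

## 2 Mathematical formulation

We observe
$$y=Ax+\sigma g,\tag{2}$$
where $A\in\mathbb R^{m\times n}$ and $g\in\mathbb R^m$ are standard Gaussian, $A$, $g$, and $x$ are independent, and $\sigma\ge0$. We measure errors by
$$d(z,x)=\left(\|z-x\|^2+\sigma^2\right)^{1/2},$$
which is the Euclidean error in the absence of noise.

Our upper bound holds for every $x$. A lower bound needs some uncertainty in the amplitudes, because one noiseless measurement identifies a vector from a known finite set.

**Definition 1 (Admissible priors)** *A random vector $x$ is admissible if $x_i=\theta_i\zeta_i$, where $\theta$ is an exchangeable random vector in $\mathbb R^n$ and the $\zeta_i$ are i.i.d. uniform on $[1/2,1]$ and independent of $\theta$.*

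Thus the positions of the entries are unknown, while their sizes may be known up to a factor of two. For example, $\theta$ can be a random permutation of any fixed vector.

Every i.i.d. prior that is unimodal at zero is admissible, and it may have an atom at zero. Indeed, by Khinchine's theorem such a variable is the product of some random variable and an independent variable uniform on $[0,1]$. The latter equals $2^{-J}\zeta$, with $J$ geometric and $\zeta$ an independent uniform variable on $[1/2,1]$. The class therefore contains all Laplace and Gaussian scale mixtures, as well as the Bernoulli-Gaussian, Bernoulli-Laplace, and Bernoulli-uniform signals used in [2].

## 3 Discussion: which prior should the decoder use?

### 3.1 The matched prior

The 2-LMM density of [2] is
$$f_{\rm 2LMM}(u)=\frac{1-p}{2\alpha}\mathrm e^{-|u|/\alpha}+\frac{p}{2\beta}\mathrm e^{-|u|/\beta},\qquad 0<\alpha<\beta.\tag{3}$$
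The *matched MAP decoder* $\widehat x^{\rm MAP}$ maximizes $\prod_if_{\rm 2LMM}(z_i)$ subject to $Az=y$, using the parameters that generated $x$.

Two difficulties arise. First, the $n$ small entries of $x$ act on the measurements like $m$ entries of size $\alpha\sqrt{n/m}$. The maximizer has at most $m$ nonzero entries, so the true $\alpha$ is the wrong scale for it.

Second, $\alpha$ cannot simply be optimized together with $z$. The likelihood of every $m$-sparse solution diverges like $\alpha^{-(n-m)}$ as $\alpha\to0$. In [2], this collapse is prevented by a regularization term and a sparsity level supplied by the user.

### 3.2 Proposed approach: one mixture with a learned scale

We use the density
$$f(u)\propto \mathrm e^{-\sqrt\ell\,|u|}+\mathrm e^{-\gamma\ell}(1+|u|)^{-\gamma},\qquad \phi(u)=\log\frac{f(0)}{f(u)}.\tag{4}$$
It is a Laplace mixture, because
$$(1+|u|)^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty \mathrm e^{-s|u|}s^{\gamma-1}\mathrm e^{-s}\,\mathrm ds.$$
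It keeps the narrow component of (3) and spreads the wide component over all scales. Its ingredients are familiar from the spike-and-slab Lasso [3] and the logarithmic penalty [4]. Joint estimation of a scale appears in [2, 5].

We give the signal the prior $\prod_i\tau^{-1}f(z_i/\tau)$, with $\tau$ unknown, and we express the $n-m$ unobserved coordinates, those along $\ker A$, in units of $\tau$. This multiplies the density by $\tau^{n-m}$ and removes the collapse.

## 4 Method: self-tuned MAP estimation

Up to a constant, the resulting negative log-density is
$$V(z,\tau)=m\log\tau+\sum_{i=1}^n\phi(z_i/\tau).$$
The *self-tuned decoder* returns any
$$\widehat x\in\arg\min_{z:\,Az=y}\ \inf_{\tau>0}V(z,\tau),\tag{5}$$
where the value $-\infty$ is allowed. The same decoder is used with and without noise.

**Proposition 1** *Almost surely, (5) has a minimizer, and every minimizer has at most $m$ nonzero entries.*

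Problem (5) has the same structure as the problem in [2]. Given $(z,\tau)$, put $\omega_i=\phi'(|z_i|/\tau)$. By concavity,
$$V(z',\tau')\le m\log\tau'+\frac1{\tau'}\sum_i\omega_i|z_i'|+\text{const},$$
with equality at $(z,\tau)$. Hence a weighted $\ell_1$ minimization, followed by the update $\tau'=\frac1m\sum_i\omega_i|z'_i|$, never increases $V$.

## 5 Main results

### 5.1 The resolution of a signal

Let
$$\psi(u)=\min\{u^2,h(u)\},\qquad \Psi_x(\tau)=\frac{\sigma^2}{\tau^2}+\sum_{i=1}^n\psi(x_i/\tau).$$
At accuracy $\tau$, an entry is either treated as noise, at a quadratic cost, or described explicitly. Describing it costs $\ell$ for its position and a logarithm for its digits.

**Definition 2 (Resolution)** *The resolution $\tau_*(x)$ is the largest minimizer of*
$$\Phi_x(\tau)=\mu\log\tau+\Psi_x(\tau)\qquad\text{over }\tau>0,\ \tau\ge r(x)_k.\tag{6}$$
*If $\sigma=r(x)_k=0$, we set $\tau_*(x)=0$.*

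### 5.2 Error bounds

**Theorem 1 (Upper bound)** *For every $x\in\mathbb R^n$ and $\sigma\ge0$, with probability at least $1-3\mathrm e^{-cm}$, every minimizer of (5) satisfies*
$$d(\widehat x,x)\le C\sqrt m\,\tau_*(x).$$

**Theorem 2 (Lower bound)** *Let $x$ be admissible. Let $\widetilde x$ be any estimator based on $m'\le(1-3\epsilon)m$ measurements of the form (2). It may depend on the sensing matrix, on $\sigma$, on the prior, and on the unordered list of the $\theta_i$. With probability at least $1-2\mathrm e^{-m}$,*
$$d(\widetilde x,x)\ge c\sqrt m\,\tau_*(x).$$

A union bound gives our main result.

**Theorem 3 (Universal near-optimality)** *For every admissible prior, every $\sigma\ge 0$, and every estimator $\widetilde x$ as in Theorem 2,*
$$\|\widehat x-x\|^2\le C\left(\|\widetilde x-x\|^2+\sigma^2\right)$$
*with probability at least $1-5\mathrm e^{-cm}$. The constants depend only on $\epsilon$.*

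The two decoders are compared on the same realization of $x$. In particular, outside an event of exponentially small probability, the mean square error of (5) is at most $C$ times the sum of $\sigma^2$ and the minimum mean square error for $m'$ measurements. Basis pursuit has no such guarantee: even for exactly sparse signals, it needs a factor of order $\log(n/m)$ more measurements.

Taking the worst case over the largest entries gives a bound of a more familiar type.

**Corollary 1** *On the event of Theorem 1, for all $s\le(1-3\epsilon)m$,*
$$\|\widehat x-x\|\le C\left(\frac{\mathrm en}{m}\right)^{s/(\mu-s)}\left(\varrho_s(x)+\sigma\right).$$

For $s\le m/\ell$ this is $\ell_2$ instance optimality. At the other end of the range, it is stable recovery from barely more than $s$ measurements.

### 5.3 Relation to prior literature

Instance optimality in probability was established in [7], and for $\ell_1$ minimization in [8]. These bounds involve $\varrho_s(x)$ with $s$ of order $m/\ell$. They are optimal in the worst case, but they can exceed the optimal error for a given prior by an arbitrary factor. The reduction in the number of measurements at high signal-to-noise ratio is known for sparse signals in dense noise [9, 10]. Formula (6) covers arbitrary profiles of magnitudes.

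Wu and Verdú [11] identified the information dimension as the threshold for stable recovery, and spatial coupling attains it efficiently [12]. Reeves and Pfister [6] proved the replica formula for the Bayes error, and $\Phi_x$ resembles the potential in that formula. These results fix a known prior and the ratio $m/n$, and then let $n\to\infty$. MAP decoding was studied in the same limit by the nonrigorous replica method [13].

Priors are learned within message passing in [14]. Universal decoders for stationary sources appear in [15, 16], and Zhu, Baron, and Duarte [16] conjecture that theirs is asymptotically within a factor of two of the Bayes error.

The closest non-asymptotic result that we know is due to Jalal, Karmalkar, Dimakis, and Price [17], who prove near-optimality of posterior sampling for arbitrary priors. Their decoder uses the prior. Their upper and lower bounds on the number of measurements differ by a constant times a logarithm of the signal-to-noise ratio, which is unbounded as $\sigma\to0$. For admissible priors, Theorem 3 removes the knowledge of the prior and reduces this factor to $1+O(\epsilon)$, even for $\sigma=0$.

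Our proofs use the $\ell_1$ quotient property as in [8], the energy method from projection theorems [18], and the block structure and power allocation of sparse superposition codes [19].

## 6 Comparisons and discussion

### 6.1 Comparison with the matched MAP decoder

Fix $b>0$ and $\kappa\in(0,1)$, and let $\sigma=0$. Let $m\to\infty$ and $N=n/m\to\infty$. Draw the entries of $x$ independently from (3) with
$$p=\kappa/N,\qquad \alpha=N^{-1/2},\qquad\beta=N^b.$$
There are about $s=\kappa m$ large entries, and the small entries have total energy about $2m$. Define the error exponent
$$\xi(z)=\frac{\log(\|z-x\|/\sqrt m)}{\log N}.$$
The value $0$ corresponds to recovering the large entries down to the level set by the small ones. The value $b$ is the exponent of the trivial estimate $z=0$.

**Theorem 4 (Phase transitions)** *The following statements hold in probability.*

*(a) If $\kappa<\frac{b}{b+3/2}$, then $\xi(\widehat x^{\rm MAP})\to0$. If $\kappa>\frac b{b+3/2}$, then $\xi(\widehat x^{\rm MAP})\to b$.*

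*(b) If $\kappa<\frac b{b+1}$ and $\epsilon$ is small enough, then $\xi(\widehat x)\to0$. If $\kappa>\frac b{b+1}$, then every estimator has $\xi\ge b-o(1)$.*

The matched decoder therefore needs $s(1+\frac3{2b})$ measurements, whereas $s(1+\frac1b)$ suffice for (5). For $b=1/2$ these numbers are $4s$ and $3s$. Their ratio tends to $3/2$ as $b\to0$.

The proof shows where the loss occurs. Even when it succeeds, the matched decoder spends a third of its $m-s$ remaining coordinates on spurious large entries, which fit the contribution of the small ones.

### 6.2 Comparison with other sensing matrices

In Theorem 3, the competitor also uses a Gaussian matrix. This restriction cannot be removed, even at the price of a constant factor in $m$.

**Proposition 2** *For every $R>0$ there are $m$, $n$, an admissible prior, and a diagonal matrix $\Lambda$ with the following property. From the $m$ noiseless measurements $A\Lambda x$, one can estimate $x$ with an error that is $R$ times smaller than that of any given estimator based on at most $Rm$ standard Gaussian measurements, with probability at least $0.9$.*

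## 7 Conclusions

A Laplace mixture with a learned scale extracts from Gaussian measurements essentially all the information that they contain about a signal with unstructured support. The attainable error is given by the resolution (6). A good generative model does not suffice for MAP decoding, since the matched decoder has a strictly worse phase transition. Two questions remain open: whether $3/2$ is the largest loss of matched MAP decoding over all Laplace mixtures, and for which signals reweighted iterations attain the bound of Theorem 1.

## 8 Appendix 1: preliminary results and proof of Proposition 1

Let $\chi(u)=\min\{\sqrt\ell\,|u|,\gamma h(u)\}$.

**Lemma 1** *The function $\phi$ is subadditive, and it is increasing and strictly concave on $[0,\infty)$. Moreover, $|\phi-\chi|\le\log2$ and $\phi(u)\le2\sqrt\ell\,|u|$.*

*Proof* On $[0,\infty)$, $f$ is the Laplace transform of a positive measure that is not a point mass. Hence $\log f$ is decreasing and strictly convex. Subadditivity follows because $\phi(0)=0$. The comparison with $\chi$ follows from
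$$\mathrm e^{-\phi(u)}=\frac{\mathrm e^{-\sqrt\ell|u|}+\mathrm e^{-\gamma h(u)}}{1+\mathrm e^{-\gamma\ell}}.$$
Finally, $\phi'(0+)$ is a convex combination of $\sqrt\ell\ge1$ and $\gamma\le4/3$. □

*Proof of Proposition 1* Almost surely $A$ has rank $m$, so feasible points exist. Fix $\tau$, and suppose that the columns of $A$ on the support of a feasible $z$ are linearly dependent. Move $z$ along a kernel vector supported there. On the maximal interval where no sign changes, $V$ is strictly concave and bounded below. It is therefore strictly smaller at a finite endpoint, where the support has shrunk.

Consequently, the infimum in (5) is attained at one of the finitely many feasible points whose support columns are independent. If $\|z\|_0>m$, then $V(z,\tau)\to\infty$ both as $\tau\to0$ and as $\tau\to\infty$. The infimum over $\tau$ is then attained, and the preceding argument strictly improves $z$. □

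Multiplying $x$ and $\sigma$ by a positive number multiplies $\widehat x$ and $\tau_*$ by the same number. We may therefore normalize a positive resolution to one.

**Lemma 2** *Let $\tau_*(x)=1$ and $T=\{i:x_i^2>h(x_i)\}$. Then:*

*(i) fewer than $k$ entries exceed $1$ in modulus, and $T$ indexes the $|T|$ largest entries, all of which exceed $1$ in modulus;*

*(ii) $\Psi_x(1)-\Psi_x(t)\le\mu\log t$ for all positive $t\ge r(x)_k$;*

*(iii) $\sigma^2+\|x_{T^c}\|^2\le m$.*

*Proof* For (i), note that $r(x)_k\le1$, and that $u^2-h(u)$ is negative on $[0,1]$ and increasing on $[1,\infty)$. Part (ii) is the minimality in (6). For (iii), doubling $\tau$ lowers $\Psi_x$ by at least $\frac34(\sigma^2+\|x_{T^c}\|^2)$. By (ii), this amount is at most $m\log2<\frac34m$. □

**Lemma 3 (Quotient property)** *With probability at least $1-\mathrm e^{-cm}$, every $v\in\mathbb R^m$ equals $Aw$ for some $w$ with $\sqrt\ell\,\|w\|_1\le C\|v\|$.*

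*Proof* For $n\ge2m$ this is [20, Theorem 11.19]; see also [8]. For $n<2m$ we have $\ell\le2$. The smallest singular value of $A$ is at least $\sqrt n-\sqrt m-u$ with probability at least $1-\mathrm e^{-u^2/2}$ [20]. Taking $u=\epsilon\sqrt n/4$ shows that it is at least $\epsilon\sqrt n/4$. The solution of minimal Euclidean norm then has $\|w\|_1\le4\|v\|/\epsilon$. □

For a compact set $W$ containing the origin, define its *size* by
$$\operatorname{sz}(W)=\sup_{w\in W}\|w\|+\frac1{\sqrt m}\,\mathbb E\sup_{w\in W}\langle g,w\rangle ,$$
with $g$ standard Gaussian. The size is subadditive under Minkowski sums. A ball of radius $\rho$ in a subspace of dimension at most $m+1$ has size at most $3\rho$. Also,
$$W(\tau)=\{w:\ \sqrt\ell\,\|w\|_1\le m\tau,\ \|w\|\le\sqrt m\,\tau\}\quad\text{has}\quad\operatorname{sz}(W(\tau))\le4\sqrt m\,\tau.\tag{7}$$
To see (7), use $\langle g,w\rangle\le\sqrt{2\ell}\|w\|_1+\|w\|\,\|(|g|-\sqrt{2\ell})_+\|$ and $\mathbb E(|g_i|-\sqrt{2\ell})_+^2\le \mathrm e^{-\ell}\le m/n$.

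**Lemma 4** *For a standard Gaussian matrix $A$ with $m$ rows and a fixed $v\ne0$,*
$$\mathbb P\left(\exists w\in W:\ A(v+w)=0\right)\le\left(C\operatorname{sz}(W)/\|v\|\right)^m.$$

*Proof* We may assume $\operatorname{sz}(W)\le\|v\|/2$. Let $\Pi$ be the orthogonal projection onto $v^\perp$, and let $Y=\sup_{w\in W}\|A\Pi w\|$. If $A(v+w)=0$, then $(1+\langle w,v\rangle/\|v\|^2)Av=-A\Pi w$, so $\|Av\|\le2Y$.

The vector $Av/\|v\|$ is standard Gaussian and independent of $Y$. It has norm at most $u\sqrt m$ with probability at most $(Cu)^m$. Chevet's inequality [21] gives $\mathbb EY\le\sqrt m\operatorname{sz}(W)$, and Gaussian concentration then gives $(\mathbb EY^m)^{1/m}\le C\sqrt m\operatorname{sz}(W)$. Combining these bounds proves the lemma. □

## 9 Appendix 2: proof of Theorem 1

Suppose first that $\tau_*=0$. Then $\sigma=0$ and $\|x\|_0<m/\gamma$, so $\inf_\tau V(x,\tau)=-\infty$. Every minimizer must also have value $-\infty$, and hence fewer than $m$ nonzero entries. Almost surely, $x$ is the only such solution of $Az=y$.

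From now on let $\tau_*=1$, write $\Psi=\Psi_x$, and let $T$ be as in Lemma 2.

**Step 1: a good feasible point.** By (1) and Lemma 2(iii), $\|y-Ax_T\|\le\sqrt5\,m$ with probability at least $1-\mathrm e^{-m}$. On the event of Lemma 3, there is then a feasible point $x_T+w$ with $\sqrt\ell\|w\|_1\le Cm$. By Lemma 1,
$$V(x_T+w,1)\le\sum_{i\in T}(\gamma h(x_i)+\log2)+2\sqrt\ell\,\|w\|_1\le\gamma\Psi(1)+Cm.$$
We work on these two events.

**Step 2: discretization of the minimizer.** Since $\widehat x$ is $m$-sparse, replacing $\phi$ by $\chi$ changes $V(\widehat x,\tau)$ by at most $m\log2$. Rounding $\tau$ up to an integer power of two costs at most another $m\log2$. Hence, for a constant $C_0$, some power of two satisfies
$$m\log\tau+\sum_i\chi(\widehat x_i/\tau)\le\gamma\Psi(1)+C_0m.\tag{8}$$
Let $\tau$ be the largest such power, and put
$$S=\{i:\gamma h(\widehat x_i/\tau)<\sqrt\ell\,|\widehat x_i|/\tau\}.$$
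Doubling $\tau$ halves the terms outside $S$ and does not increase the others. Since (8) fails at $2\tau$, we get $\sqrt\ell\|\widehat x_{S^c}\|_1\le2m\tau$.

The inequality $\log(1+u)\le1+u/2$ shows that $|\widehat x_i|\le8\sqrt\ell\,\tau$ outside $S$. Therefore $\|\widehat x_{S^c}\|^2\le16m\tau^2$, and $\widehat x_{S^c}\in W(4\tau)$.

On $S$ we have $|\widehat x_i|>\tau$. Define $q\in\mathbb Z^n$ by rounding $\widehat x_S/\tau$ toward zero, so that $q$ has support $S$. By (8),
$$H(q):=\sum_{i:\,q_i\ne0}h(q_i)\le H_\tau:=\Psi(1)+C_0m-(1-\epsilon)m\log\tau.\tag{9}$$
Moreover, $\widehat x-\tau q$ lies in the set $W_{q,\tau}$, defined as the sum of $W(4\tau)$ and the ball of radius $\sqrt m\,\tau$ in $\mathbb R^S$. This set has radius at most $5\sqrt m\,\tau$ and size at most $19\sqrt m\,\tau$.

Let $t=t(q,\tau)$ be the smallest power of two such that $t\ge\tau$ and $\sqrt m\,t\ge d(\tau q,x)$. Then $d(\widehat x,x)\le6\sqrt m\,t$. It remains to show that $t$ is bounded by a constant.

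**Step 3: counting.** Fix powers of two $\tau\le t$ with $t\ge1$. Let $\mathcal Q$ be the deterministic set of $m$-sparse $q\in\mathbb Z^n$ that satisfy (9) and $t(q,\tau)=t$. Put $\lambda=1+\epsilon\le5/4$ and $\delta=\tau/t\le1$. Then
$$|\mathcal Q|\le\sum_{q\in\mathbb Z^n}\mathrm e^{\lambda(H_\tau-H(q))+5(m-d(\tau q,x)^2/t^2)}=\mathrm e^{\lambda H_\tau+5m-5\sigma^2/t^2}\prod_{i=1}^nZ(x_i/t),$$
where
$$Z(a)=\mathrm e^{-5a^2}+\mathrm e^{-\lambda\ell}\sum_{j\ne0}(1+|j|)^{-\lambda}\mathrm e^{-5(j\delta-a)^2}.$$
We use $\sum_{j\neq 0}(1+|j|)^{-\lambda}\le2/\epsilon$ and distinguish two cases.

- If $|a|\le1$, then $\psi(a)=a^2\le1$, and so $Z(a)\le \mathrm e^{-\lambda\psi(a)}(1+C\mathrm e^{-\ell})$.
- If $|a|>1$, the first term and the terms with $|j|\delta\le|a|/2$ sum to at most $C\mathrm e^{-5a^2/4}\le C\mathrm e^{-\lambda a^2}$. In the other terms, $(1+|j|)^{-\lambda}\le C\delta(1+|a|)^{-\lambda}$. Since $\sum_j\mathrm e^{-5(j\delta-a)^2}\le2/\delta$, they sum to at most $C\mathrm e^{-\lambda h(a)}$. Thus $Z(a)\le C\mathrm e^{-\lambda\psi(a)}$.

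The second case occurs for fewer than $m$ indices, by Lemma 2(i). Also $n\mathrm e^{-\ell}\le m$. Using Lemma 2(ii), we obtain
$$|\mathcal Q|\le \mathrm e^{Cm+\lambda(H_\tau-\Psi(t))}\le \mathrm e^{Cm}\,t^{\lambda(1-2\epsilon)m}\,\tau^{-\lambda(1-\epsilon)m}\le \mathrm e^{Cm}\,\delta^{-(1-\epsilon^2)m}\,t^{-\epsilon m}.\tag{10}$$

**Step 4: union bound.** For each $q\in\mathcal Q$, the probability that $\tau q+W_{q,\tau}$ contains a solution of $Az=y$ is at most $(C\delta)^m$. This is trivial if $t=\tau$. Otherwise $d(\tau q,x)>\sqrt m\,t/2$, and we apply Lemma 4 to the matrix $[A,g]$ and the vector $(\tau q-x,-\sigma)$.

By (10), the probability that this happens for some $q\in\mathcal Q$ is at most $\mathrm e^{Cm}\delta^{\epsilon^2m}t^{-\epsilon m}$. Summing over the powers of two $\delta\le1$ and $t\ge t_0$ gives at most $\mathrm e^{Cm}t_0^{-\epsilon m}$. For a large enough constant $t_0$, this is at most $\mathrm e^{-m}$. Outside this event, $d(\widehat x,x)\le6t_0\sqrt m$. □

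*Proof of Corollary 1* Let $\tau_s^2=(\varrho_s(x)^2+\sigma^2)/(\epsilon m)$. Since $k-s\ge\epsilon m$, we have $\tau_s\ge r(x)_k$. If $\tau_s=0$, then $\tau_*=0$, so we may suppose that $\tau_*>\tau_s>0$.

For the $s$ largest entries, use $\log(1+|u|)-1\le\psi(u)\le h(u)$. For the other entries, use $0\le\psi(u)\le u^2$. This gives
$$\mu\log\frac{\tau_*}{\tau_s}\le\Psi_x(\tau_s)-\Psi_x(\tau_*)\le\epsilon m+s(\ell+1)+s\log\frac{\tau_*}{\tau_s}.$$
Hence $\log(\tau_*/\tau_s)\le s\ell/(\mu-s)+1/\epsilon$. □

## 10 Appendix 3: proof of Theorem 2

We give the estimator side information, and then show that the remaining uncertainty has dimension at least $\mu$ at every scale below the resolution. For a probability measure $P$ on $\mathbb R^n$, consider the condition
$$P\{z:\ d(z,x)\le\sqrt m\,\tau\}\le \mathrm e^{Cm}\tau^\nu\qquad\text{for all }x\in\operatorname{supp}P,\ \tau>0.\tag{11}$$
Let $p_\sigma$ denote the density of $\mathsf N(0,\sigma^2I_{m'})$.

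**Lemma 5 (Energy bound)** *Let $\sigma>0$, let $P$ satisfy (11), and let $B\in\mathbb R^{m'\times n}$ be standard Gaussian with $m'\le\min\{m,\nu-\epsilon\}$. For every $\tau>0$,*
$$\mathbb E\iint_{d(z,x)\le\sqrt m\tau}\int p_\sigma(u-Bx)\,p_\sigma(u-Bz)\,\mathrm du\,\mathrm dP(x)\,\mathrm dP(z)\le \mathrm e^{Cm}m^{-m'/2}\tau^{\nu-m'}.$$

*Proof* The expectation of the inner integral is $(2\pi(\|z-x\|^2+2\sigma^2))^{-m'/2}$, which is at most $d(z,x)^{-m'}$. Splitting into dyadic shells bounds the left-hand side by
$$\sum_{j\ge0}(\sqrt m\,\tau2^{-j-1})^{-m'}\mathrm e^{Cm}(\tau2^{-j})^\nu.$$
This is a geometric series with ratio at most $2^{-\epsilon}$. □

**Step 1: side information.** Condition on the unordered list of the $\theta_i$, and label its elements so that $|\theta_1|\ge\dots\ge|\theta_n|$. By exchangeability, the labels are placed in uniformly random positions.

The resolution is bounded on the support of this law. Indeed, $\Phi_x(\tau)\ge\mu\log\tau$, and comparison with $\tau=d(x,0)$ gives $\tau_*(x)\le \mathrm e^{1/\mu}d(x,0)$. If the supremum of $\tau_*$ is zero, there is nothing to prove. Otherwise, choose $x^0$ in the support attaining at least half of the supremum, and rescale so that $\tau_*(x^0)=1$. Then $\tau_*(x)\le2$ on the whole support.

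Let $a=r(x^0)$ and $\Psi=\Psi_{x^0}$. We have $|\theta_i|/2\le a_i\le|\theta_i|$. So the entry with label $i$ has modulus in $[a_i/2,2a_i]$, and it is uniform on an interval of length at least $a_i/2$.

Let $K=|T|<k$, where $T$ is given by Lemma 2 for $x^0$. For each $i\le K$ we have $a_i>1$, so its interval can be split into equal subintervals with length in $[1/2,1]$. Reveal the position of each label $i\le K$ and the subinterval containing its value. Let $P$ be the resulting conditional law.

Let $x^c$ have the midpoints of these subintervals in the revealed positions, and zeros elsewhere. By Lemma 2(iii),
$$d(x,x^c)^2\le5m\qquad\text{on }\operatorname{supp}P.\tag{12}$$

**Step 2: $P$ satisfies (11) with $\nu=\mu$.** We may assume $\tau<1/13$. Put $t=\max\{13\tau,a_k\}\le1$. Fix $x\in\operatorname{supp}P$ and let $z\sim P$. By Markov's inequality, the probability in (11) is at most
$$\mathrm e^{2m-2\sigma^2/\tau^2}\;\mathbb E\left[\mathrm e^{-\|z-x\|^2/\tau^2}\cdot \mathrm e^{-\|z-x\|^2/\tau^2}\right].\tag{13}$$
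We bound the first factor in the expectation by a function of the positions of the labels in $z$. We bound the conditional expectation of the second factor uniformly over these positions.

*Positions.* Let $F$ be the set of positions occupied in $x$ by the labels $K<i\le k$. The unrevealed entries of $x$ outside $F$ have modulus at most $2a_k$. So if $z$ places such a label $i$ outside $F$, this contributes at least
$$\Delta_i=(a_i/2-2a_k)_+^2/\tau^2$$
to $\|z-x\|^2/\tau^2$. Any $j$ given labels all land in $F$ with probability at most $(\frac{k-K}{n-K})^j\le \mathrm e^{(1-\ell)j}$. Expanding the product, we get
$$\mathbb E\prod_{K<i\le k}\left(\mathbb 1\{i\text{ lands in }F\}+\mathrm e^{-\Delta_i}\right)\le\prod_{K<i\le k}\left(\mathrm e^{1-\ell}+\mathrm e^{-\Delta_i}\right)\le \mathrm e^{Cm}\prod_{K<i\le k}\mathrm e^{-\min\{\ell,\,a_i^2/t^2\}}.\tag{14}$$
For the last inequality, note that $\Delta_i\ge a_i^2/t^2$ if $a_i\ge8a_k$, while $a_i^2/t^2\le64$ otherwise.

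*Amplitudes.* If $U$ is uniform on an interval of length at least $a/2$, then for every $u$,
$$\mathbb E\,\mathrm e^{-(U-u)^2/\tau^2}\le\left(1+\frac{a^2}{24\tau^2}\right)^{-1/2}.\tag{15}$$
Indeed, the left-hand side is largest when $u$ is the midpoint, and there one integrates the inequality $\mathrm e^{-s}\le(1+2s/3)^{-3/2}$. We apply (15) to each label.

- For $i\le K$, we take $a=1$. The factor is at most $5\tau\le5(\tau/t)\,\mathrm e^{\psi(a_i)-\psi(a_i/t)}$, because $\psi(a_i/t)\le h(a_i)+\log(1/t)$ and $h(a_i)=\psi(a_i)$.
- For $K<i\le k$, we have $t\le13\tau+a_i$. The factor is at most $C(\tau/t)(1+a_i/t)^{-1}$. Together with the corresponding factor in (14), this is at most $C(\tau/t)\,\mathrm e^{-\psi(a_i/t)}$.
- For $i>k$, we have $a_i\le t$. The factor is at most $(1+7a_i^2/t^2)^{-1/2}\le \mathrm e^{-a_i^2/t^2}=\mathrm e^{-\psi(a_i/t)}$.

Multiplying these bounds, and using Lemma 2(ii) and $k\ge\mu$, we find that (13) is at most
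$$\mathrm e^{Cm}(\tau/t)^k\,\mathrm e^{\Psi(1)-\Psi(t)}\le \mathrm e^{Cm}(\tau/t)^\mu t^\mu=\mathrm e^{Cm}\tau^\mu.$$

**Step 3: no estimator succeeds.** Let $y'=Bx+\sigma g'$ be the $m'$ measurements. By conditioning on any internal randomness, we may assume that $\widetilde x$ is a function of $(B,y')$.

Suppose first that $\sigma>0$. Fix $\tau\le1/2$, and let
$$\pi_B(u)=\int\mathbb 1\{d(\widetilde x(B,u),x)<\sqrt m\,\tau\}\;p_\sigma(u-Bx)\,\mathrm dP(x).$$
This is the density of $y'$ restricted to the event of success. Two signals $x$ and $z$ that both succeed for the same $u$ satisfy $d(z,x)\le2\sqrt m\,\tau$. Lemma 5 therefore gives
$$\mathbb E\int\pi_B^2\le \mathrm e^{Cm}m^{-m'/2}(2\tau)^{\epsilon m}.$$

By (1) and (12), $y'$ lies within distance $6m$ of $Bx^c$, except with probability $\mathrm e^{-m}$. Comparison with the density of $\mathsf N(0,mI_{m'})$ shows that this ball has volume at most $\mathrm e^{Cm}m^{m'/2}$. By the Cauchy-Schwarz inequality,
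$$\mathbb P\left(d(\widetilde x,x)<\sqrt m\,\tau\right)\le \mathrm e^{-m}+\left(\mathrm e^{Cm}(2\tau)^{\epsilon m}\right)^{1/2}\le2\mathrm e^{-m}\tag{16}$$
when $\tau$ is a small enough constant.

If $\sigma=0$, use Lusin's theorem to replace $\widetilde x$ by a continuous function that agrees with it outside an event of arbitrarily small probability. Add noise of a small level $\sigma'>0$. Condition (11) remains true, and (12) holds with $6m$ in place of $5m$, which suffices for the argument above. Letting $\sigma'\to0$ proves (16) in this case too.

Since $\tau_*(x)\le2$, averaging over the side information proves the theorem. □

## 11 Appendix 4: proof of Theorem 4

In this appendix, "w.h.p." means with probability tending to one, and constants may depend on all fixed parameters. We use the following extension of Borell's noise stability theorem.

**Lemma 6 (Neeman [22])** *Let $X_1,\dots,X_q$ be jointly Gaussian, each a standard Gaussian vector, with $\mathbb EX_iX_j^\top=\rho_{ij}I$ and $\rho_{ij}\ge0$. Among measurable sets $F$ of a given Gaussian measure, $\mathbb P(X_1,\dots,X_q\in F)$ is maximized by a half-space.*

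**Lemma 7 (Sparse fitting)** *Fix $D,\eta>0$. Let $B\in\mathbb R^{m'\times n'}$ be standard Gaussian, with $m'\le m$ and $n'\le n$. Let $x'$ be a fixed vector with $\|x'\|\le2\sqrt m$ and with at least $n/2$ entries of modulus at most $N^{-D}$. Then, w.h.p., there is $z$ such that*
$$\|z\|_0\le\frac D{1+D}\,m'+2\eta m,\qquad\|z\|_\infty\le C,\qquad\|B(x'-z)\|\le CmN^{-D}.$$

*Proof* Among the coordinates where $|x'_i|\le N^{-D}$, reserve $J=\lceil\eta m\rceil$ blocks of a constant size $N_0$, to be chosen later. Let $x''$ be $x'$ with the reserved coordinates set to zero. By (1), $\|B(x'-x'')\|\le CmN^{-D}$ w.h.p.

Among the other coordinates, choose $s=\lceil(m'+1)D/(1+D)\rceil$ disjoint blocks of size $\lfloor N/4\rfloor$. Let $P$ be the law of a vector that has, independently in each of these blocks, one uniformly placed entry with value uniform on $[1,2]$.

Use the auxiliary noise level $\sigma=\sqrt m\,N^{-D}$. For $z'\in\operatorname{supp}P$ and $N^{-D}\le\tau\le1$,
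$$\mathbb E_{z\sim P}\,\mathrm e^{-\|z-z'\|^2/\tau^2}\le\left(C\tau/N+\mathrm e^{-2/\tau^2}\right)^s\le\left(C\tau^{1+1/D}\right)^s.$$
Hence (11) holds with $\nu=m'+1$, since it is trivial for the other values of $\tau$.

Let $\pi_B$ be the density, given $B$, of $B(x''-z)+\sigma g$ with $z\sim P$. The support of $P$ has diameter at most $C\sqrt m$. So Lemma 5 and Markov's inequality give $\int\pi_B^2\le \mathrm e^{Cm}m^{-m'/2}$ w.h.p.

Let $U$ be the set of points of norm at most $Cm$ that lie within distance $3mN^{-D}$ of $B(x''-\operatorname{supp}P)$. By (1) and Markov's inequality, $\int_U\pi_B\ge1/2$ w.h.p. By the Cauchy-Schwarz inequality, $U$ has volume at least $\mathrm e^{-Cm}m^{m'/2}$. Therefore $U/\sqrt m$ has standard Gaussian measure at least $\mathrm e^{-C_1m}$. The constant $C_1$ does not depend on $N_0$, and $U$ does not depend on the reserved columns.

Now consider the $N_0^J$ vectors obtained by choosing one column from each reserved block, adding them, and dividing by $\sqrt J$. They are standard Gaussian, with nonnegative correlations. Apply Lemma 6 to the complement of $U/\sqrt m$. The probability that they all miss $U/\sqrt m$ is at most
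$$\mathbb P\left(\frac1{\sqrt J}\sum_{j=1}^J\max_{i\le N_0}g_{ji}\le\sqrt{2C_1m}\right),$$
where the $g_{ji}$ are i.i.d. $\mathsf N(0,1)$. For large enough $N_0$, this tends to zero by the law of large numbers.

The required $z$ is thus the sum of a point of $\operatorname{supp}P$ and a vector with $J$ entries equal to $\sqrt{m/J}$. □

Let $T$ now be the set of entries drawn from the wide component of (3). By the law of large numbers, the following facts hold w.h.p., and we condition on $x$ and $T$ satisfying them.

- $|T|=(\kappa+o(1))m$, $\|x_T\|^2\le3m\beta^2$, and all but $o(m)$ entries in $T$ have modulus $N^{b+o(1)}$.
- $\|x_{T^c}\|^2=(2+o(1))m$, and this remains true after deleting any $3m$ entries. Only $o(m)$ entries outside $T$ exceed $1$ in modulus.
- At least $n/2$ entries outside $T$ have modulus at most $\alpha$.

In particular, every $m$-sparse vector has $\xi\ge-o(1)$.

*Proof of part (a)* Put $L=\log\frac{(1-p)\beta}{p\alpha}$, which is of order $\log N$. The matched decoder minimizes $\sum_i\phi_0(z_i)$, where
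$$\mathrm e^{-\phi_0(u)}=\frac{\mathrm e^{-|u|/\alpha}+\mathrm e^{-L-|u|/\beta}}{1+\mathrm e^{-L}}.$$
As in Appendix 1, $\phi_0$ is subadditive and the minimizer is $m$-sparse. Moreover,
$$\phi_0(u)\le\min\{|u|/\alpha,\ L+|u|/\beta+\log2\},\qquad \phi_0(u)\ge L-\log2\ \text{ for }|u|>\alpha L.\tag{17}$$
Let $S$ be the set where $|\widehat x_i^{\rm MAP}|>\alpha L$, and write $\xi=\xi(\widehat x^{\rm MAP})$.

**Step 1: two feasible points.** The first point ignores the true support. Apply Lemma 7 to $A$ and $x/\beta$ with $D=b+1/2$. The vector $\beta z$ leaves a residual of norm at most $Cm\alpha$. By Lemma 3, this residual equals $Aw$ with $\|w\|_1\le Cm\alpha$. By (17), the feasible point $\beta z+w$ costs at most
$$\left(1-\frac1{b+3/2}+2\eta\right)mL+O(m).$$

The second point uses the true support. Let the rows of $Q$ be an orthonormal basis of the orthogonal complement of the span of the columns of $A$ indexed by $T$. The columns of $QA$ indexed by $T^c$ form a standard Gaussian matrix with $m-|T|$ rows. Apply Lemma 7 to this matrix and $x_{T^c}$ with $D=1/2$. The residual $u=A(x_{T^c}-z)$ then satisfies $\|Qu\|\le Cm\alpha$.

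Standard singular value bounds [20] show that, w.h.p., all submatrices of $A$ with $m$ columns have norm at most $C\sqrt{m\ell}$, and the columns indexed by $T$ have smallest singular value at least $c\sqrt m$. Thus $\|u\|\le Cm\sqrt\ell$. The projection of $u$ onto the span of the columns indexed by $T$ equals $Av$, with $v$ supported on $T$ and $\|v\|_1\le Cm\sqrt\ell$. The rest of $u$ equals $Aw$ with $\|w\|_1\le Cm\alpha$, by Lemma 3. The feasible point $x_T+v+z+w$ costs at most
$$\left(\kappa+\frac{1-\kappa}3+2\eta+o(1)\right)mL.$$

The minimizer costs at least $|S|(L-\log2)$, and $\eta$ is arbitrarily small. Hence
$$1-\frac{|S|}m\ge G-o(1),\qquad G=\max\left\{\frac{2(1-\kappa)}3,\ \frac1{b+3/2}\right\}.\tag{18}$$

**Step 2: a constraint on the minimizer.** Put $\rho=\sqrt{m\ell}\,\alpha L=\sqrt m\,N^{-1/2+o(1)}$. The part of the minimizer outside $S$ lies in the convex set $W=W(\rho/\sqrt m)$.

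Fix $D,\eta>0$. For a set $S'$ with $|S'|\le m$, let $E_{S'}$ be the span of $\mathbb R^{S'}$ and $x$. Its sphere of radius $\rho N^D$ has a $\rho$-net with at most $(3N^D)^{|S'|+1}$ points. By Lemma 4 and (7),
$$\mathbb P\left(\exists v\in E_{S'},\ w\in W:\ \|v\|\ge\rho N^D,\ A(v+w)=0\right)\le C^mN^{-D(m-|S'|-1)}.\tag{19}$$
Here longer vectors $v$ are scaled down to the sphere, which keeps $w$ in $W$.

There are at most $2^m\binom nq\le(2\mathrm e)^mN^q$ sets $S'$ with $|S'\setminus T|=q$. So, w.h.p., the event in (19) occurs for no $S'$ with $|S'\setminus T|\le D(m-|S'|)-\eta m$.

If $\xi\ge D-1/2+\eta$, that event does occur for $S'=S$, with $v=\widehat x_S^{\rm MAP}-x$. It follows that
$$(1+D)(m-|S|)\le m-|S\cap T|+\eta m.$$
Apply this to a fine finite grid of values $D\in(0,b+1]$ and use (18). The value $D=b+1$ rules out large $\xi$, because $(b+2)G>1$. We obtain
$$\left(\xi+\tfrac32\right)G\le1-\frac{|S\cap T|}m+o(1).\tag{20}$$

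**Step 3: conclusion.** By (20), $\xi\le1/G-3/2+o(1)\le b+o(1)$.

Suppose that $\xi\le b-\eta$ for a fixed $\eta>0$. Each entry of modulus $N^{b+o(1)}$ that lies outside $S$ contributes $N^{2b+o(1)}$ to the squared error. So $S$ misses only $o(m)$ entries of $T$, and (20) becomes
$$\left(\xi+\tfrac32\right)G\le1-\kappa+o(1).\tag{21}$$

If $\kappa>b/(b+3/2)$, then $G>2(1-\kappa)/3$, and (21) contradicts $\xi\ge-o(1)$. Hence $\xi\to b$.

If $\kappa<b/(b+3/2)$, then $G=2(1-\kappa)/3$ and $1/G-3/2<b$. So (21) applies, and it gives $\xi\to0$. □

*Proof of part (b)* For each fixed $\eta>0$, uniformly over $v\in[-\eta,b-\eta]$, the entries in $T$ give
$$\frac{\Phi_x(N^v)}{m\log N}\ge\kappa(1+b)+\left(\frac\mu m-\kappa\right)v-o(1).\tag{22}$$

Suppose that $\kappa(1+b)<(1-2\epsilon)b$. Then $r(x)_k\le1$, and Jensen's inequality gives $\Phi_x(1)\le(\kappa(1+b)+o(1))\,m\log N$. For $v\in[\eta,b-\eta]$, the value $\Phi_x(N^v)$ is larger, by (22). For $v\ge b-\eta$ and small $\eta$, it is also larger, because $\Phi_x(N^v)\ge\mu v\log N$. Thus $\tau_*\le N^{o(1)}$, and Theorem 1 applies.

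Suppose instead that $\kappa(1+b)>b$. We apply Theorem 2 with $\lceil m/(1-3\epsilon)\rceil$ in place of $m$, and with $\mu$, $k$, and $\ell$ redefined accordingly. Inequality (22) still holds. Choose $\epsilon$ so small that $\mu b/m$ stays bounded away from $\kappa(1+b)$ from below.

We have $\beta\ge r(x)_k$ and $\Phi_x(\beta)\le\mu b\log N+O(m)$. For small $\eta$, (22) shows that $\tau_*\notin[N^{-\eta},N^{b-\eta}]$. If $r(x)_k\le\tau<N^{-\eta}$, all but $k$ entries are in the quadratic branch of $\psi$, so
$$\Phi_x(\tau)\ge\mu\log\tau+m/\tau^2\gg m\log N.$$
Hence $\tau_*\ge N^{b-o(1)}$, and Theorem 2 applies. □

## 12 Appendix 5: proof of Proposition 2

Take $\epsilon=1/4$ and an integer $J\ge400R$. Let $M$ be a large multiple of $2^{J+2}J$, and let $n\to\infty$ through multiples of $J$. Put $d_j=2^{j-1-J}$ for $1\le j\le J+1$. Let $\theta$ be a random permutation of a vector that has $2Md_j$ entries equal to $n^{-d_j}$ for each $j$, and zeros elsewhere. Fix $\eta=d_1/4$.

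*Gaussian measurements.* Consider (6) with $M$ in place of $m$. Then $\mu=M/2$ and $r(x)_k\ge1/(2n)$. For $j\le J$ and $d_j+\eta\le v\le d_{j+1}+\eta$, the entries of level $j$ give
$$\Phi_x(n^{-v})\ge\left(2Md_j-Mv/2-o(1)\right)\log n>0.$$
On the other hand, $\Phi_x(n^{-d_1})<0$. Thus $\tau_*\ge n^{-d_1-\eta}$. By Theorem 2, every estimator with at most $M/4$ measurements has error at least $c\,n^{-d_1-\eta}$, with probability at least $1-2\mathrm e^{-M}$.

*Scaled measurements.* Split the coordinates into $J$ equal groups, and let $\Lambda$ multiply group $i$ by $n^{2d_i}$. In group $i$, the entries of $\Lambda x$ of level $j>i$ have modulus at most $1$. Those of level $j\le i$, which we call large, have modulus of order $n^u$ with $u=2d_i-d_j\in[d_i,1]$. When $M$ is large, with probability close to one each group $i$ has at most $5Md_i/J$ large entries.

Let $v\ge\eta$. At most $20Mv/J$ large entries have $u\le2v$, and each contributes at most $(2+o(1))\log n$ to $\Psi_{\Lambda x}(1)$. There are at most $5M/J$ other large entries, and each contributes at most $v\log n$ to $\Psi_{\Lambda x}(1)-\Psi_{\Lambda x}(n^v)$. The remaining entries contribute $O(1)$. Therefore
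$$\Psi_{\Lambda x}(1)-\Psi_{\Lambda x}(n^v)\le(45+o(1))\frac MJ\,v\log n.$$

Take $m=100M/J$, so that $\mu=50M/J$ and $r(\Lambda x)_k\le1$. It follows that $\tau_*(\Lambda x)\le n^\eta$. Decode $\Lambda x$ by (5) and multiply the result by $\Lambda^{-1}$. By Theorem 1, the error is $O(n^{-2d_1+\eta})$, with probability at least $1-3\mathrm e^{-cm}$.

The ratio of the two errors is $O(n^{-d_1/2})$, and $M/4\ge Rm$. Taking $M$ and then $n$ large enough proves the proposition. □

## References

1. R Gribonval, V Cevher, ME Davies, Compressible distributions for high-dimensional statistics. IEEE Trans. Inf. Theory **58**(8), 5016–5034 (2012)
2. C Ravazzi, E Magli, Improved iterative shrinkage-thresholding for sparse signal recovery via Laplace mixtures models. EURASIP J. Adv. Signal Process. **2018**, 46 (2018)
3. V Ročková, EI George, The spike-and-slab LASSO. J. Am. Stat. Assoc. **113**, 431–444 (2018)
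4. EJ Candès, MB Wakin, SP Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization. J. Fourier Anal. Appl. **14**, 877–905 (2008)
5. T Sun, C-H Zhang, Scaled sparse linear regression. Biometrika **99**(4), 879–898 (2012)
6. G Reeves, HD Pfister, The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. IEEE Trans. Inf. Theory **65**(4), 2252–2283 (2019)
7. A Cohen, W Dahmen, R DeVore, Compressed sensing and best $k$-term approximation. J. Am. Math. Soc. **22**(1), 211–231 (2009)
8. P Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing. Found. Comput. Math. **10**, 1–13 (2010)
9. E Price, DP Woodruff, Applications of the Shannon-Hartley theorem to data streams and sparse recovery, in *Proc. IEEE International Symposium on Information Theory* (2012)
10. G Reeves, J Xu, I Zadik, The all-or-nothing phenomenon in sparse linear regression, in *Proc. Conference on Learning Theory* (2019)
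11. Y Wu, S Verdú, Optimal phase transitions in compressed sensing. IEEE Trans. Inf. Theory **58**(10), 6241–6263 (2012)
12. DL Donoho, A Javanmard, A Montanari, Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. IEEE Trans. Inf. Theory **59**(11), 7434–7464 (2013)
13. S Rangan, AK Fletcher, VK Goyal, Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing. IEEE Trans. Inf. Theory **58**(3), 1902–1923 (2012)
14. JP Vila, P Schniter, Expectation-maximization Gaussian-mixture approximate message passing. IEEE Trans. Signal Process. **61**(19), 4658–4672 (2013)
15. S Jalali, HV Poor, Universal compressed sensing for almost lossless recovery. IEEE Trans. Inf. Theory **63**(5), 2933–2953 (2017)
16. J Zhu, D Baron, MF Duarte, Recovery from linear measurements with complexity-matching universal signal estimation. IEEE Trans. Signal Process. **63**(6), 1512–1527 (2015)
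17. A Jalal, S Karmalkar, AG Dimakis, E Price, Instance-optimal compressed sensing via posterior sampling, in *Proc. International Conference on Machine Learning* (2021). arXiv:2106.11438
18. P Mattila, *Geometry of Sets and Measures in Euclidean Spaces* (Cambridge University Press, Cambridge, 1995)
19. A Joseph, AR Barron, Fast sparse superposition codes have near exponential error probability for $R<C$. IEEE Trans. Inf. Theory **60**(2), 919–942 (2014)
20. S Foucart, H Rauhut, *A Mathematical Introduction to Compressive Sensing* (Birkhäuser, New York, 2013)
21. R Vershynin, *High-Dimensional Probability* (Cambridge University Press, Cambridge, 2018)
22. J Neeman, A multidimensional version of noise stability. Electron. Commun. Probab. **19**, paper 72 (2014)
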